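# THE LEAST FAVORABLE STABLE LAW FOR STUDENT'S STATISTIC, WITH AN APPLICATION TO NEAREST NEIGHBOR REGRESSION

Claude

*Autonomous unpublished manuscript*

> When mean-zero errors are attracted to a stable law with exponent in $(1,2)$, the limit law of Student's statistic depends on the exponent and on the balance of the two tails. We prove that, for each exponent, these laws are stochastically ordered by the balance. The largest limiting probability of exceeding $u\ge0$, over all balances and all exponents at least $\alpha>1$, is then shown to be exactly $(2/\alpha)[1-\Phi(\tau_\alpha u)]$, where $\tau_\alpha$ is the positive zero of the parabolic cylinder function $D_\alpha$. The same sharp bound holds for convolutions of stable laws with different exponents in $[\alpha,2]$ if there are no positive jumps. For convolutions with jumps of both signs we obtain a bound that is sharp up to a bounded factor. These results give asymptotic confidence intervals in nearest neighbor regression with asymmetric, nonidentically distributed errors, provided the tails are uniformly regularly varying and the bias is negligible. The critical values depend only on a lower bound for the exponents.

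*AMS 2020 subject classifications.* Primary 60E15, 62G15; secondary 60G52, 62G08.

*Key words and phrases.* Student's statistic, stable distributions, stochastic ordering, least favorable distribution, nearest neighbor regression.

## 1. Introduction.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be observations in $R^d\times R$ with regression function $m$. Fix $x$. Let $X_{1n},\dots,X_{kn}$ be the $k=k_n$ design points nearest to $x$, with ties broken by index, and let $W_{1n},\dots,W_{kn}$ be their responses. The $k$-nearest neighbor estimator $m_n(x)$ is the average of these responses, and its Studentized error is

$$T_n=k[m_n(x)-m(x)]\Big/\Big\{\sum_{i=1}^k[W_{in}-m_n(x)]^2\Big\}^{1/2}.\tag{1.1}$$

For i.i.d. errors attracted to a stable law, Mukerjee (1993) showed that $T_n$ has the limit distribution found by Logan, Mallows, Rice and Shepp (1973). He closed with three obstacles to using this result:

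- The limit has two unknown parameters, for which a range of values must be guessed.
- The conservativeness of the $t$-test studied by Benjamini (1983) depends on symmetry.
- The errors may be nonidentically distributed, with several exponents present as in Tucker (1968).

All three lead to one question: how large can the tail of Student's statistic be if we know only that the exponents are at least $\alpha$?

Write $\bar\Phi=1-\Phi$ and $\varphi$ for the standard normal tail and density. We show that, for stable limits of arbitrary skewness, the answer is

$$B_\alpha(u)=\frac2\alpha\,\bar\Phi(\tau_\alpha u),\qquad u\ge0,\tag{1.2}$$

where $\tau_\alpha\in(0,1)$ is the positive zero of $D_\alpha$. Thus the exact worst-case asymptotic size of the one-sided $t$-test, and the critical value that corrects it, can be read from a normal table.

For symmetric errors, bounds on Student's statistic go back to Efron (1969), and Bakirov and Székely (2006) found the exact worst case for scale mixtures of centered normals. For asymmetric stable limits, the closest results concern the far tail. Logan et al. (1973) expressed the limit density through parabolic cylinder functions and proposed a tail approximation of the form (1.2). Giné, Götze and Mason (1997) proved sub-Gaussian bounds. Shao (1997) and Jing, Shao and Zhou (2008) determined the logarithmic tail asymptotics. Chistyakov and Götze (2004) characterized the i.i.d. sequences for which a limit exists. These results do not compare the limit laws at a fixed critical value, and we know of no earlier proof that the laws are ordered.

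One may also change the procedure. Subsampling estimates the limit law from i.i.d. data [Romano and Wolf (1999)], and modified statistics are studied by Pinelis (2006) and Müller (2020). Our subject is Student's statistic itself.

In Section 2 we prove the ordering and derive (1.2). The proof combines a Wronskian identity with the fact that a stable process of exponent greater than 1 hits points. In Section 3 we treat convolutions of stable laws with different exponents, replacing self-similarity by a comparison inequality. In Section 4 we return to (1.1). Section 5 describes what remains open.

## 2. Ordering of the limit laws.

For $1<\beta<2$, so that $\Gamma(-\beta)>0$, define the entire function

$$h_\beta(z)=\frac1{\Gamma(-\beta)}\int_0^\infty\big(e^{-zy-y^2/2}-1+zy\big)\,y^{-\beta-1}\,dy.\tag{2.1}$$

It equals $e^{z^2/4}D_\beta(z)$, but we use only (2.1). Lemma 2.2 shows that it has a unique positive zero $\tau_\beta$.

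Let $0\le p\le1$ and $q=1-p$. Let $S_t$ be the mean-zero stable process with Lévy density

$$[pI(y>0)+qI(y<0)]\,|y|^{-\beta-1}/\Gamma(-\beta),$$

and let $Q_t$ be the sum of its squared jumps up to time $t$. By the Lévy–Khintchine formula,

$$E\exp(zS_t-Q_t/2)=e^{t\psi(z)},\qquad \psi(z)=ph_\beta(-z)+qh_\beta(z).\tag{2.2}$$

Put $T_{\beta,p}=S_1/\sqrt{Q_1}$. This is the limit in law of Student's statistic for i.i.d. mean-zero variables attracted to $S_1$ [Logan et al. (1973)]. Note that $-T_{\beta,p}=_dT_{\beta,q}$.

**THEOREM 2.1.** *Let $1<\alpha\le\beta<2$.*

(a) *For every real $u$, $P(T_{\beta,p}>u)$ is nonincreasing in $p$.*

(b) *For every $p$ and every $u\ge0$, $P(T_{\beta,p}>u)\le B_\alpha(u)$. Equality holds for all $u\ge0$ when $\beta=\alpha$ and $p=0$.*

(c) *For every $p$ and every $u\ge\sqrt3$, $P(|T_{\beta,p}|>u)\le B_\alpha(u)+\bar\Phi(u)$.*

The proof rests on four lemmas.

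**LEMMA 2.2.** *The function $h=h_\beta$ satisfies $h(0)<0<h'(0)$ and*

$$h''-zh'+\beta h=0.\tag{2.3}$$

*It has exactly one positive zero $\tau_\beta$. This zero is less than 1 and increases strictly with $\beta$.*

PROOF. The signs at 0 and the convexity of $h$ on $R$ follow from (2.1). Integration by parts gives

$$\beta\Gamma(-\beta)h(z)=\int_0^\infty e_z(y)y^{-\beta}\,dy,\qquad e_z(y)=z-(z+y)e^{-zy-y^2/2}.$$

The integral also equals $\Gamma(-\beta)[zh'(z)-h''(z)]$, which proves (2.3).

The sign of $e_z(y)$ is that of $z\varphi(z)-(z+y)\varphi(z+y)$. It is positive for $z=1$, so $h(1)>0$. By convexity there is exactly one positive zero, and it lies in $(0,1)$.

For $z=\tau_\beta$, the function $e_z$ is negative on an interval $(0,y_0)$ and positive on $(y_0,\infty)$. If $\beta<\gamma<2$, it follows that

$$\int_0^\infty e_z(y)y^{-\gamma}\,dy<y_0^{\beta-\gamma}\int_0^\infty e_z(y)y^{-\beta}\,dy=0.$$

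Hence $h_\gamma(\tau_\beta)<0$ and $\tau_\gamma>\tau_\beta$. □

For real $\theta$, (2.2) gives $\operatorname{Re}\psi(i\theta)\le\psi(0)<0$. We next identify two Fourier transforms.

**LEMMA 2.3.** *Let $T=T_{\beta,p}$, and for $s\ne0$ put*

$$K(s)=\beta\,\operatorname{sgn}(s)\,E\big[e^{-s^2/(2T^2)};\ sT>0\big].$$

*Then $K$ is integrable and $\int e^{i\theta s}K(s)\,ds=-\psi'(i\theta)/\psi(i\theta)$. Moreover,*

$$K(s)=\frac{\beta s^2}{2}\int_0^\infty e^{-s^2w/2}\,P(T>w^{-1/2})\,dw,\qquad s>0.\tag{2.4}$$

PROOF. The expectation $E[|S_t|e^{-Q_t/2}]$ is $O(t^{1/\beta})$ as $t\to0$. It decays exponentially as $t\to\infty$, because $\psi$ is negative on a real neighborhood of 0. We may therefore apply Fubini's theorem to

$$\int_0^\infty E\big[S_te^{i\theta S_t-Q_t/2}\big]\frac{dt}t=\int_0^\infty\psi'(i\theta)e^{t\psi(i\theta)}\,dt=-\frac{\psi'(i\theta)}{\psi(i\theta)}.$$

On the left use $(S_t,Q_t)=_d(t^{1/\beta}S_1,t^{2/\beta}Q_1)$ and substitute $s=t^{1/\beta}S_1$. The measure $dt/t$ becomes $\beta\,ds/|s|$, and $t^{2/\beta}Q_1$ becomes $s^2/T^2$. This proves the first assertion. Formula (2.4) follows from $e^{-s^2v/2}=(s^2/2)\int_v^\infty e^{-s^2w/2}\,dw$. □

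**LEMMA 2.4.** *There are a constant $c>0$ and nonnegative random variables $Z(1)$, $Z(-1)$ such that*

$$g(s)=c\,E\exp[-s^2Z(\operatorname{sgn}s)/2]$$

*is integrable and $\int e^{i\theta s}g(s)\,ds=-1/\psi(i\theta)$.*

PROOF. By (2.2), $-1/\psi(i\theta)$ is the Fourier transform of the finite, nonzero measure $\int_0^\infty E[e^{-Q_t/2};S_t\in ds]\,dt$.

A mean-zero stable process with $\beta>1$ hits each point $s$ at an a.s. finite time $\sigma_s$ and has jointly continuous local times $L_t^s$ [Bertoin (1996), Chapters V and VIII]. By the occupation formula and the strong Markov property at $\sigma_s$, our measure has density

$$E\int_0^\infty e^{-Q_t/2}\,dL_t^s=E\big[e^{-Q_{\sigma_s}/2}\big]\;E\int_0^\infty e^{-Q_t/2}\,dL_t^0 .$$

Call the last factor $c$. It is finite and positive because the measure is finite and nonzero. By scaling, $Q_{\sigma_s}=_ds^2Z(\operatorname{sgn}s)$ with $Z(\pm1)=Q_{\sigma_{\pm1}}$. □

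The last lemma is a form of Kendall's identity, stated in the generality needed in Section 3.

**LEMMA 2.5.** *Let $(S,Q)$ be a bivariate Lévy process in which $Q$ is a nonzero subordinator and $S$ has unbounded variation and no positive jumps. Write*

$$E\exp(\xi S_t-\lambda Q_t/2)=e^{t\Psi(\xi,\lambda)}.\tag{2.5}$$

*For $\lambda>0$ and $\eta\ge0$, let $\zeta=\zeta(\eta,\lambda)$ be the positive root of $\Psi(\zeta,\lambda)=\eta$. Then*

$$\int_0^\infty e^{-\eta t}E\big[e^{-\lambda Q_t/2};S_t\in ds\big]\frac{dt}t=e^{-s\zeta}\,\frac{ds}s,\qquad s>0.\tag{2.6}$$

*If $\zeta(0,\lambda)=\tau\sqrt\lambda$ for all $\lambda>0$, then for $0<a<b$ and $u\ge0$,*

$$\int_0^\infty P\big(a<S_t\le b,\ S_t>u\sqrt{Q_t}\big)\frac{dt}t=2\bar\Phi(\tau u)\log(b/a).\tag{2.7}$$

PROOF. Consider a Lévy process with no positive jumps, nonmonotone paths and Laplace exponent $\chi$. Kendall's identity states that, for $r>0$ and $s>0$,

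$$\int_0^\infty e^{-rt}P(S_t\in ds)\frac{dt}t=e^{-s\chi^{-1}(r)}\frac{ds}s,$$

where $\chi^{-1}(r)$ is the positive root of $\chi=r$ [Bertoin (1996), Theorem VII.1 and Corollary VII.3]. Apply it under the change of measure with density process $\exp[-\lambda Q_t/2-t\Psi(0,\lambda)]$. Then $\chi(\xi)=\Psi(\xi,\lambda)-\Psi(0,\lambda)$, and the choice $r=\eta-\Psi(0,\lambda)>0$ gives (2.6).

For a standard normal $G$ we have $e^{-s\tau\sqrt\lambda}=E\exp[-\lambda\tau^2s^2/(2G^2)]$. Under the additional hypothesis, (2.6) with $\eta=0$ therefore gives

$$\int_0^\infty P(S_t\in ds,Q_t\in dv)\frac{dt}t=\frac{ds}s\,P(\tau^2s^2/G^2\in dv),\qquad s>0,$$

and (2.7) follows. □

PROOF OF THEOREM 2.1. Let $p_1<p_2$, and attach subscripts 1 and 2 to the corresponding objects. Both $\psi_1$ and $\psi_2$ solve (2.3). Their Wronskian therefore solves $y'=zy$, so that

$$\psi_1\psi_2'-\psi_1'\psi_2=c_0e^{z^2/2},\qquad c_0=2(p_2-p_1)\,|h_\beta(0)|\,h_\beta'(0)>0.$$

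Divide by $\psi_1\psi_2$ and put $z=i\theta$. Lemmas 2.3 and 2.4 give

$$K_1-K_2=c_0\,\varphi*g_1*g_2.\tag{2.8}$$

This holds almost everywhere, and by continuity at every $s>0$.

Take the variables $Z_1(\pm1)$ independent of $Z_2(\pm1)$, and put

$$R(a,b)=(1-a-b)^2+a^2Z_1(\operatorname{sgn}a)+b^2Z_2(\operatorname{sgn}b).$$

Write the two variables of integration in the convolution (2.8) as $sa$ and $sb$. For some $c_1>0$ we obtain

$$K_1(s)-K_2(s)=c_1s^2\,E\iint e^{-s^2R(a,b)/2}\,da\,db=s^2\int e^{-s^2w/2}M(dw),$$

where $M$ is a positive measure that does not depend on $s$. Compare this with (2.4). The factors $s^2$ cancel, and uniqueness of Laplace transforms yields

$$\frac\beta2\big[P(T_{\beta,p_1}>w^{-1/2})-P(T_{\beta,p_2}>w^{-1/2})\big]\,dw=M(dw).$$

This proves (a) for almost all $u>0$, and by right continuity for all $u\ge0$. The relation $-T_{\beta,p}=_dT_{\beta,q}$ extends it to $u<0$.

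For (b), first let $p=0$. Then $\Psi(\xi,\lambda)=\lambda^{\beta/2}h_\beta(\xi/\sqrt\lambda)$, so (2.7) holds with $\tau=\tau_\beta$. By scaling, its left side equals $\beta P(T_{\beta,0}>u)\log(b/a)$. Hence $P(T_{\beta,0}>u)=B_\beta(u)$. Lemma 2.2 gives $B_\beta\le B_\alpha$, and (b) follows from (a).

For (c) we use the theorem of Bakirov and Székely (2006), restated as Theorem 1 of Ibragimov and Müller (2010). For independent scale mixtures of centered normals, the two-sided $t$-test of any level at most $2\bar\Phi(\sqrt3)$ is conservative at every sample size. Symmetric stable laws are such mixtures. Passing to the limit gives $P(T_{\beta,1/2}>u)\le\bar\Phi(u)$ for $u\ge\sqrt3$.

By reflection we may assume $p\ge1/2$. Then (a) gives $P(T_{\beta,p}>u)\le\bar\Phi(u)$, and (b) gives $P(T_{\beta,p}<-u)\le B_\alpha(u)$. □

REMARKS 2.6. (i) The following rounded values show the size of the effect. The last column is the normal case.

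| $\alpha$ | 1.25 | 1.5 | 1.75 | 2 |
|---|---|---|---|---|
| $\tau_\alpha$ | 0.292 | 0.551 | 0.785 | 1 |
| Worst limiting size of the one-sided 5% $t$-test | 0.50 | 0.24 | 0.11 | 0.05 |
| Critical value with worst limiting size 5% | 6.4 | 3.23 | 2.18 | 1.64 |

(ii) For each $z>0$, the integral in (2.1) tends to $+\infty$ as $\beta\downarrow1$. Hence $\tau_\alpha\to0$ and $B_\alpha(u)\to1$ as $\alpha\downarrow1$. No fixed critical value is valid without a lower bound on the exponent.

(iii) If $p$ is known to lie in $[p_1,p_2]$, part (a) shows that the two endpoints determine the one-sided critical values for each $\beta$.

(iv) The formula for $p=0$ is a quick consequence of Kendall's identity, and we claim no novelty for it. The point of the theorem is that this law dominates all the others.

## 3. A range of exponents.

In a triangular array, errors with several exponents can all contribute to the limit. Put $h_2(z)=z^2-1$, which is the limit of (2.1) as $\beta\uparrow2$. Fix $\alpha\in(1,2)$ and write $\tau=\tau_\alpha$. Let $\rho_-$ and $\rho_+$ be finite measures on $[\alpha,2]$ and $[\alpha,2)$, not both zero. Define $(S,Q)$ by (2.5) with

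$$\Psi(\xi,\lambda)=\int\lambda^{\beta/2}h_\beta(\xi/\sqrt\lambda)\,\rho_-(d\beta)+\int\lambda^{\beta/2}h_\beta(-\xi/\sqrt\lambda)\,\rho_+(d\beta).\tag{3.1}$$

Thus $S$ is a superposition of independent mean-zero stable processes, possibly including a Brownian motion, and $Q$ is its quadratic variation. The measure $\rho_+$ governs the positive jumps. Let $T=S_1/\sqrt{Q_1}$.

**THEOREM 3.1.** *Let $u\ge0$.*

(a) *If $\rho_+=0$, then $P(T>u)\le B_\alpha(u)$, with equality when $\rho_-$ is concentrated at $\alpha$.*

(b) *For arbitrary $\rho_-$ and $\rho_+$, $P(T>u)\le B_\alpha^*(u)$, where*

$$B_\alpha^*(u)=B_\alpha(u)+e^{-u^2/2}\Big[1-\frac1\alpha+\frac{2\tau}\alpha\int_0^ue^{r^2/2}\varphi(\tau r)\,dr\Big].$$

*The ratio $B_\alpha^*(u)/B_\alpha(u)$ is bounded in $u$ and tends to $(1-\tau^2)^{-1}$ as $u\to\infty$.*

We first shrink the quadratic variation of each component so that all components have the same root $\tau\sqrt\lambda$. Fix $\beta_1,\dots,\beta_J\in[\alpha,2)$. Let $(S^j,Q^j)$ be independent processes as in Section 2, with exponents $\beta_j$ and $p=0$. Put $c_j=\tau^2/\tau_{\beta_j}^2$, which is at most 1 by Lemma 2.2. For $w\in(0,\infty)^J$ define

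$$U_t^w=(S_t^w,Q_t^w)=\Big(\sum_jS^j_{w_jt},\ \sum_jc_jQ^j_{w_jt}\Big).$$

Its exponent in the sense of (2.5) is $\Psi_w=\sum_jw_j\Psi_j$, where

$$\Psi_j(\xi,\lambda)=\int_0^\infty\big(e^{-\xi y-\lambda c_jy^2/2}-1+\xi y\big)\,\nu_j(dy),\qquad \nu_j(dy)=\frac{y^{-\beta_j-1}\,dy}{\Gamma(-\beta_j)}.$$

By the choice of $c_j$,

$$\Psi_j(\tau\sqrt\lambda,\lambda)=0\quad\text{for all }j\text{ and all }\lambda>0.\tag{3.2}$$

For a measure $A$ on $[0,\infty)^2$, write $\hat A(\xi,\lambda)=\int e^{-\xi y-\lambda z/2}A(dy,dz)$. The next lemma uses an explicit Wiener–Hopf factorization.

**LEMMA 3.2.** *Let $\delta\in[0,\infty)^J$ and $\Psi_\delta=\sum_j\delta_j\Psi_j$. There are positive measures $A_w$ and $C_w$ on $[0,\infty)^2$, depending measurably on $w$, such that*

$$\frac{\Psi_\delta}{\Psi_w}=\xi\hat A_w+\frac\lambda2\hat C_w,\qquad\lambda>0,\ \xi>\tau\sqrt\lambda.$$

PROOF. Subtracting (3.2) from $\Psi_j(\xi,\lambda)$ gives $\Psi_j=(\xi-\tau\sqrt\lambda)\kappa_j$, where

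$$\kappa_j(\xi,\lambda)=\int\nu_j(dy)\int_0^y\big[1-e^{-\xi a}\,e^{-\tau\sqrt\lambda(y-a)}\,e^{-\lambda c_jy^2/2}\big]\,da.$$

The middle exponential equals $E\exp[-\lambda\tau^2(y-a)^2/(2G^2)]$. Hence

$$\kappa_j=\int(1-e^{-\xi y-\lambda z/2})\,\Pi_j(dy,dz)$$

for a positive measure $\Pi_j$. Consequently $\kappa_w=\sum_jw_j\kappa_j$ is the Laplace exponent of a bivariate subordinator, and $1/\kappa_w=\hat V_w$, where $V_w$ is its potential measure. The identity

$$1-e^{-\xi y-\lambda z/2}=\int_0^1(\xi y+\lambda z/2)\,e^{-r(\xi y+\lambda z/2)}\,dr$$

shows that $\kappa_\delta=\xi\hat A+(\lambda/2)\hat C$ for some positive measures $A$ and $C$. Since $\Psi_\delta/\Psi_w=\kappa_\delta/\kappa_w$, we may take $A_w=A*V_w$ and $C_w=C*V_w$. □

For $\varepsilon>0$ and fixed $u\ge0$, let

$$H_\varepsilon=\{(s,v):s>\varepsilon,\ s>u\sqrt v\},\qquad\Lambda_\varepsilon(w)=\int_0^1P(U_t^w\in H_\varepsilon)\frac{dt}t.$$

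The integral is finite because $E|S_t^w|=O(t^{1/2})$ as $t\to0$. The following comparison is the main step.

**LEMMA 3.3.** *If $w_j\le w_j'$ for all $j$, then $\Lambda_\varepsilon(w)\le\Lambda_\varepsilon(w')$.*

PROOF. Put $\delta=w'-w$ and $w(r)=w+r\delta$ for $0\le r\le1$. For a function $f(s,v)$ that vanishes on $s\le0$ and is continuously differentiable on $s>0$, define

$$\begin{aligned}\mathcal G_rf(s,v)={}&\int_{y<s}f_s(s-y,v+z)\,A_{w(r)}(dy,dz)\\&-\int_{y<s}f_v(s-y,v+z)\,C_{w(r)}(dy,dz).\end{aligned}$$

We shall prove, for $\eta>0$ and a sufficiently large class of $f$, that

$$\frac1\eta\int_0^\infty e^{-\eta t}\big[Ef(U_t^{w'})-Ef(U_t^w)\big]\frac{dt}t=\int_0^\infty e^{-\eta t}\int_0^1E\,\mathcal G_rf(U_t^{w(r)})\,dr\,dt.\tag{3.3}$$

First let $f=(1-e^{-\theta s})e^{-\lambda v/2}$ on $s>0$, with $\theta,\lambda>0$. Let $\zeta$ be the positive root of $\Psi_{w(r)}(\zeta,\lambda)=\eta$, so that $\zeta>\tau\sqrt\lambda$, and write $\zeta_\eta=\partial\zeta/\partial\eta$. By (2.6),

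$$\int_0^\infty e^{-\eta t}Ef(U_t^{w(r)})\frac{dt}t=\log(1+\theta/\zeta).$$

Implicit differentiation gives $\partial\zeta/\partial r=-\Psi_\delta(\zeta,\lambda)\zeta_\eta$. Since $\eta=\Psi_{w(r)}(\zeta,\lambda)$, Lemma 3.2 yields

$$\frac1\eta\frac\partial{\partial r}\log(1+\theta/\zeta)=\frac{\theta\zeta_\eta}{\zeta(\zeta+\theta)}\Big[\zeta\hat A_{w(r)}(\zeta,\lambda)+\frac\lambda2\hat C_{w(r)}(\zeta,\lambda)\Big].\tag{3.4}$$

On the other hand, differentiating (2.6) in $\eta$ gives

$$\int_0^\infty e^{-\eta t}E\big[e^{-\lambda Q_t^{w(r)}/2};S_t^{w(r)}\in ds\big]\,dt=\zeta_\eta e^{-s\zeta}\,ds,\qquad s>0.$$

The two terms of $\mathcal G_rf$ therefore contribute

$$\zeta_\eta\frac\theta{\zeta+\theta}\hat A_{w(r)}(\zeta,\lambda)\qquad\text{and}\qquad\zeta_\eta\frac\lambda2\Big(\frac1\zeta-\frac1{\zeta+\theta}\Big)\hat C_{w(r)}(\zeta,\lambda)$$

to $\int_0^\infty e^{-\eta t}E\,\mathcal G_rf(U_t^{w(r)})\,dt$. Their sum is (3.4), and integration over $r$ proves (3.3) for this $f$. Both contributions are nonnegative, so each has a finite integral over $r$.

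Now put $f_0=(1-e^{-s})e^{-v}$ on $s>0$. By linearity, (3.3) holds for

$$f(s,v)=f_0(s,v)F(e^{-s},e^{-v})\tag{3.5}$$

whenever $F$ is a polynomial. For $F\in C^1([0,1]^2)$, the functions $f$, $f_s$ and $f_v$ are bounded in absolute value by $2\|F\|_{C^1}$ times $f_0$, $(f_0)_s$ and $|(f_0)_v|$, respectively. Both sides of (3.3) are thus continuous in the $C^1$ norm of $F$. Polynomials are dense in that norm, so (3.3) holds for all such $F$.

Suppose in addition that $f_s\ge0$ and $f_v\le0$. Then the right side of (3.3) is the Laplace transform of a nonnegative function. The left side is the Laplace transform of the continuous function

$$t\mapsto\int_0^t\big[Ef(U_a^{w'})-Ef(U_a^w)\big]\frac{da}a .$$

This function is therefore nonnegative, in particular at $t=1$.

Finally, let $\omega$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Take

$$f_N(s,v)=\omega(N(s-\varepsilon))\,\omega(N(s^2-u^2v))\,\omega(N-v).$$

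This function vanishes for $s\le\varepsilon$ and for $v\ge N$, and it does not depend on $s$ when $s$ is large. Hence it has the form (3.5) with $F\in C^1([0,1]^2)$. It has the required monotonicity and increases to the indicator of $H_\varepsilon$ as $N\to\infty$. Monotone convergence completes the proof. □

The next lemma is needed only for part (b). It is a Poisson analogue of the maximal inequality of Ming, Shen and Wang (2026) for products of independent nonnegative variables. We include a proof.

**LEMMA 3.4.** *If $\rho_-=0$, then $P(T>u)\le e^{-u^2/2}$ for $u\ge0$.*

PROOF. The set $\{s>u\sqrt v\}$ is open. By weak approximation it suffices to bound its probability for

$$S=\sum_jy_j(N_j-r_j),\qquad Q=\sum_jy_j^2N_j,$$

where the sums are finite, $y_j>0$, and the $N_j$ are independent Poisson variables with means $r_j$.

For $b\ge0$ let $M_b=\prod_j(1+by_j)^{N_j}e^{-by_jr_j}$. Under the probability $dP_b=M_b\,dP$, the $N_j$ are independent Poisson variables with means $r_j(1+by_j)$. They thus increase stochastically with $b$.

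Fix $0=b_0<b_1<\dots<b_L$ and $c=e^{u^2/2}$. The events $E_l=\{\max_{i\le l}M_{b_i}>c\}$ are increasing in the $N_j$, and $E_0$ is empty. Therefore

$$cP(E_l\setminus E_{l-1})\le P_{b_l}(E_l)-P_{b_l}(E_{l-1})\le P_{b_l}(E_l)-P_{b_{l-1}}(E_{l-1}).$$

Sum over $l$ and let the grid increase to a dense subset of $[0,\infty)$. This gives $P(\sup_bM_b>c)\le1/c$. Since $\log M_b\ge bS-b^2Q/2$, the event $S>u\sqrt Q$ implies $\sup_bM_b>c$. □

PROOF OF THEOREM 3.1. The integrands in (3.1) are continuous in $\beta\in[\alpha,2]$, and $\{s>u\sqrt v\}$ is open. For (a) we may therefore assume that $\rho_-$ has masses $w_1,\dots,w_J$ at points $\beta_1,\dots,\beta_J\in[\alpha,2)$. Because $c_j\le1$, it suffices to bound $P(S_1^w>u\sqrt{Q_1^w})$.

Let $a>1$ and $w_j'=a^{\beta_j}w_j$. By scaling, $U^{w'}=_d(aS^w,a^2Q^w)$, so $\Lambda_\varepsilon(w')=\Lambda_{\varepsilon/a}(w)$. Since $a^\alpha w_j\le w_j'$, Lemma 3.3 gives

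$$\int_0^{a^\alpha}P(U_t^w\in H_\varepsilon)\frac{dt}t=\Lambda_\varepsilon(a^\alpha w)\le\Lambda_{\varepsilon/a}(w).$$

Subtract $\Lambda_\varepsilon(w)$ and apply (2.7), which is available by (3.2):

$$\int_1^{a^\alpha}P(U_t^w\in H_\varepsilon)\frac{dt}t\le\int_0^\infty P(U_t^w\in H_{\varepsilon/a}\setminus H_\varepsilon)\frac{dt}t=2\bar\Phi(\tau u)\log a.$$

Divide by $\log a$ and let $a\downarrow1$. As $H_\varepsilon$ is open and $U^w$ is stochastically continuous, we obtain $\alpha P(U_1^w\in H_\varepsilon)\le2\bar\Phi(\tau u)$. Letting $\varepsilon\downarrow0$ proves the inequality in (a). The case of equality is in Theorem 2.1.

For (b), split $(S,Q)$ into the independent parts given by $\rho_-$ and $\rho_+$. Let $R_-$ and $R_+$ be the positive parts of their self-normalized values at time 1, with an absent part contributing 0. The Cauchy–Schwarz inequality gives $T\le(R_-^2+R_+^2)^{1/2}$.

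By (a), $R_-$ is stochastically smaller than a variable $R$ that equals $|G|/\tau$ with probability $1/\alpha$ and is 0 otherwise. Lemma 3.4 and independence now give

$$P(T>u)\le P(R>u)+E\big[e^{-(u^2-R^2)/2};R\le u\big]=B_\alpha^*(u).$$

The assertions about the ratio follow from continuity and the relations

$$\bar\Phi(\tau u)\sim\frac{\varphi(\tau u)}{\tau u},\qquad e^{-u^2/2}\int_0^ue^{r^2/2}\varphi(\tau r)\,dr\sim\frac{\varphi(\tau u)}{(1-\tau^2)u}.\qquad\square$$

## 4. Confidence intervals in nearest neighbor regression.

We use the independent observations model of Brunk (1970). The design may be fixed or an arbitrary random sequence. Given the design, the errors $\epsilon_i=Y_i-m(X_i)$ are independent, and $\epsilon_i$ has a mean-zero law $F_{X_i}$.

Consider the following assumptions on a neighborhood $N$ of $x$. There are

- exponents $a(z)\in[\alpha,\alpha']$, where $1<\alpha\le\alpha'<2$,
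- weights $c_\pm(z)\ge0$, with $c(z)=c_+(z)+c_-(z)$ bounded away from 0 and $\infty$, and
- a slowly varying function $\ell$,

such that, for both signs,

$$\sup_{z\in N}\Big|\frac{y^{a(z)}}{\ell(y)}F_z\{\pm\epsilon>y\}-c_\pm(z)\Big|\to0\quad\text{as }y\to\infty.\tag{4.1}$$

Further, $m$ is bounded on $N$, $k\to\infty$, and

$$\max_{i\le k}\|X_{in}-x\|\to_p0,\qquad\sum_{i=1}^k[m(X_{in})-m(x)]=O_p(\sqrt k).\tag{4.2}$$

The bias condition does not involve the unknown exponents. It holds, for example, if $m$ is Lipschitz at $x$ and $\sqrt k\max_i\|X_{in}-x\|=O_p(1)$. No continuity is required of $c_+$ or $c_-$, so the scale and the skewness may vary irregularly.

**THEOREM 4.1.** *Assume the conditions above, and let $u>0$.*

(a) *If $a(\cdot)$ is continuous at $x$, then $\limsup P(\pm T_n>u)\le B_\alpha(u)$ for each sign. If also $u>\sqrt3$, then*

$$\limsup P(|T_n|>u)\le B_\alpha(u)+\bar\Phi(u).$$

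(b) *For arbitrary $a(\cdot)$, we have $\limsup P(T_n>u)\le B_\alpha(u)$ if $c_+\equiv0$, and $\limsup P(T_n<-u)\le B_\alpha(u)$ if $c_-\equiv0$.*

(c) *In all cases, $\limsup P(\pm T_n>u)\le B_\alpha^*(u)$ for each sign.*

*If $a\equiv\alpha$ and $c_+\equiv0$, then $P(T_n>u)\to B_\alpha(u)$.*

PROOF. By conditioning and (4.2), it suffices to consider an arbitrary deterministic array $z_i=X_{in}\in N$ with

$$\max_i\|z_i-x\|\to0,\qquad \sum_i[m(z_i)-m(x)]=O(\sqrt k).$$

Indeed, we may discard a set of designs of arbitrarily small probability and choose, for each $n$, a remaining design that nearly maximizes the conditional probability in question. Write $\epsilon_{in}$ for the error at $z_i$.

We may take $\ell$ positive and continuous. Choose $b_n\to\infty$ so that $\ell(b_n)\sum_ic(z_i)b_n^{-a(z_i)}=1$, and define measures on $[\alpha,\alpha']$ by

$$\mu_n^\pm=\ell(b_n)\sum_{i=1}^kc_\pm(z_i)\,b_n^{-a(z_i)}\,\delta_{a(z_i)}.$$

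Their total masses add to 1. Every subsequence thus has a further subsequence along which $\mu_n^\pm\to\mu^\pm$ weakly. Along it, (4.1) gives

$$N_n^\pm(y):=\sum_iP(\pm\epsilon_{in}>b_ny)\to\int y^{-\beta}\mu^\pm(d\beta),\qquad y>0.$$

Fix $\gamma>0$ with $\alpha-\gamma>1$ and $\alpha'+\gamma<2$. The definition of $b_n$ implies $k=O(b_n^{\alpha'+\gamma})$, so $\sqrt k=o(b_n)$. For large $n$,

$$N_n^\pm(y)\le C\max\{y^{-\alpha+\gamma},\,y^{-\alpha'-\gamma}\},\qquad y>0.\tag{4.3}$$

When $b_ny$ exceeds a fixed large constant, this follows from (4.1) and Potter's bounds [Bingham, Goldie and Teugels (1987), Theorem 1.5.6]. For the remaining $y$ it follows from $N_n^\pm(y)\le k$.

For real $\theta$ and $\lambda>0$, put $f(y)=e^{i\theta y-\lambda y^2/2}-1-i\theta y$. Then $|f'(y)|\le C\min(|y|,1)$. By (4.3) and dominated convergence,

$$\sum_iEf(\epsilon_{in}/b_n)=\int_0^\infty[f'(y)N_n^+(y)-f'(-y)N_n^-(y)]\,dy\to\Psi(i\theta,\lambda),$$

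where $\Psi$ is (3.1) with $\rho_\pm(d\beta)=\beta\Gamma(-\beta)\mu^\pm(d\beta)$.

The sum $\sum_iE|f(\epsilon_{in}/b_n)|$ is bounded, and its largest term is $O(1/b_n)$. Hence $\prod_i[1+Ef(\epsilon_{in}/b_n)]\to e^{\Psi(i\theta,\lambda)}$. Since the errors have mean zero, this says that

$$\Big(b_n^{-1}\sum_i\epsilon_{in},\ b_n^{-2}\sum_i\epsilon_{in}^2\Big)\to_d(S_1,Q_1).$$

The values $m(z_i)$ change both the numerator and the denominator of (1.1) by $O(\sqrt k)=o(b_n)$. Centering the errors changes their sum of squares by $(\sum_i\epsilon_{in})^2/k=o_p(b_n^2)$. Thus $T_n\to_dS_1/\sqrt{Q_1}$ along the subsequence.

In case (a), $\rho_+$ and $\rho_-$ are concentrated at $a(x)$. The limit is then $T_{a(x),p}$ for some $p$, which may depend on the subsequence, and Theorem 2.1 applies. In cases (b) and (c), Theorem 3.1 applies, after a reflection where necessary. The bounds are continuous in $u$, so the portmanteau theorem gives the stated inequalities. Under the hypotheses of the last assertion, every subsequential limit is $T_{\alpha,0}$. □

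In case (a), it follows that for $u>\sqrt3$ the interval

$$m_n(x)\pm\frac uk\Big\{\sum_{i=1}^k[W_{in}-m_n(x)]^2\Big\}^{1/2}$$

has asymptotic coverage at least $1-B_\alpha(u)-\bar\Phi(u)$. A one-sided interval with error probability $\delta<1/\alpha$ is obtained from

$$u=\tau_\alpha^{-1}\Phi^{-1}(1-\alpha\delta/2),$$

and no smaller constant is valid throughout this class.

## 5. Concluding remarks.

For stable limits, the unknown skewness and exponent can be replaced by a single lower bound on the exponent. The resulting one-sided critical values are best possible. They remain valid for nonidentically distributed errors under the conditions of Theorem 4.1(a) or (b). The proof uses the nearest neighbor structure only through (4.2), so the same conclusions apply to the one-sample $t$-test.

Three questions remain. First, when different exponents and jumps of both signs appear together in the limit, we have proved only the bound $B_\alpha^*$. We expect $B_\alpha$ to hold there too, but the factorization in Lemma 3.2 requires jumps of one sign. Second, for $u\ge\sqrt3$, Theorem 2.1 places the worst two-sided probability between $B_\alpha(u)$ and $B_\alpha(u)+\bar\Phi(u)$ without identifying it. Third, our results concern limit laws. Whether (1.2) also bounds Student's statistic for stable samples of fixed size, after a degrees-of-freedom correction and beyond a threshold, is not settled here.

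## REFERENCES

BAKIROV, N. K. and SZÉKELY, G. J. (2006). Student's $t$-test for Gaussian scale mixtures. *J. Math. Sci.* **139** 6497–6505.

BENJAMINI, Y. (1983). Is the $t$ test really conservative when the parent distribution is long-tailed? *J. Amer. Statist. Assoc.* **78** 645–654.

BERTOIN, J. (1996). *Lévy Processes.* Cambridge Univ. Press.

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation.* Cambridge Univ. Press.

BRUNK, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 177–195. Cambridge Univ. Press.

CHISTYAKOV, G. P. and GÖTZE, F. (2004). Limit distributions of Studentized means. *Ann. Probab.* **32** 28–77.

EFRON, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

GINÉ, E., GÖTZE, F. and MASON, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* **25** 1514–1531.

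IBRAGIMOV, R. and MÜLLER, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* **28** 453–468.

JING, B.-Y., SHAO, Q.-M. and ZHOU, W. (2008). Towards a universal self-normalized moderate deviation. *Trans. Amer. Math. Soc.* **360** 4263–4285.

LOGAN, B., MALLOWS, C., RICE, S. and SHEPP, L. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* **1** 788–809.

MING, J., SHEN, Y. and WANG, R. (2026). Optimized combination of independent or simultaneous e-values. Preprint.

MUKERJEE, H. (1993). Nearest neighbor regression with heavy-tailed errors. *Ann. Statist.* **21** 681–693.

MÜLLER, U. K. (2020). A more robust $t$-test. arXiv:2007.07065.

PINELIS, I. (2006). Student's $t$-test without symmetry conditions. arXiv:math/0606160.

ROMANO, J. P. and WOLF, M. (1999). Subsampling inference for the mean in the heavy-tailed case. *Metrika* **50** 55–69.

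SHAO, Q.-M. (1997). Self-normalized large deviations. *Ann. Probab.* **25** 285–328.

TUCKER, H. G. (1968). Convolutions of distributions attracted to stable laws. *Ann. Math. Statist.* **39** 1381–1390.
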